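\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,enumerate}
\newtheorem{definition}{Definition}[section]
\newtheorem{observation}{Observation}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{splitproof}{Disjunction Sequence}[section]
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\proj}{\operatorname{proj}}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1:} }{\hfill$\square$\par\medskip}

\begin{document}
\title{Split Rank with Auxiliary Integer Variables:\\ A Threshold at $n\log_2 n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
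Finitely many rounds of split cuts need not produce the convex hull of a mixed integer set. For two rows of a simplex tableau, Dey and Louveaux~\cite{DL} traced this failure to one class of triangles. Since split rank depends on the formulation, one can try to remove all such obstructions by adding auxiliary integer variables, linked to the $n$ original integer variables by a convex constraint that is the same for every instance. We show that $(1+o(1))\,n\log_2 n$ such variables are necessary and sufficient. With fewer than $n\log_2 n-3n$ of them, some facet-defining intersection cut still has infinite split rank. With an explicit choice of $n\log_2 n+O(n\log\log n)$ of them, $O(n^3\log\sigma)$ rounds give a relaxation that projects onto the mixed integer hull, for every rational polyhedron of encoding length $\sigma$. For $n\ge2$, no rational polyhedral linking constraint improves on the logarithmic dependence on $\sigma$.
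\end{abstract}

\section{Introduction}\label{intro}
Andersen et al.~\cite{ALWW} proposed deriving cutting planes from the mixed integer set
\begin{equation}\label{corner}
\{(x,s)\in\Z^n\times\R^p_+\mid x=f+Rs\},
\end{equation}
with $f$ and $R$ rational, which relaxes $n$ rows of a simplex tableau. For $n=2$, Dey and Louveaux~\cite{DL} proved that repeated split cuts generate all facet-defining inequalities of (\ref{corner}), with one exception. The exception comes from the triangle with vertices $(0,0)$, $(2,0)$, $(0,2)$, whose inequality has infinite split rank by Cook et al.~\cite{CKS}. Basu et al.~\cite{BCM} and Del Pia~\cite{DP} characterized the exceptions for arbitrary $n$.

The iterated split closures of a rational polyhedron do converge to its mixed integer hull (Owen and Mehrotra~\cite{OM1}, Del Pia and Weismantel~\cite{DW}). One way to make the convergence finite is to use stronger disjunctions, such as integral lattice-free polyhedra~\cite{DW} or $t$-branch splits, where $t$ has to grow exponentially with $n$ (Dash et al.~\cite{DDGNS}). Another way is to keep split cuts and change the formulation. If $0\le x_i\le u$, then binary expansion adds $n\lceil\log_2(u+1)\rceil$ variables, and that many rounds suffice by Balas~\cite{Balas}. Reformulations of this kind, which ignore the constraints of the instance, are studied by Owen and Mehrotra~\cite{OM2}, Bonami and Margot~\cite{BM}, and Dash et al.~\cite{DGH}.

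Our aim is to determine the cost of the second approach. The exceptional triangle of~\cite{DL} suggests what should be counted. Its vertices are congruent modulo 2, and auxiliary integer variables divide $\Z^n$ into more parity classes. We therefore ask: How many auxiliary integer variables are needed to remove every exception, and how many rounds are needed afterwards? \emph{We prove that for convex reformulations independent of the instance, the best achievable split rank drops from infinite to logarithmic in the encoding length at $(1+o(1))\,n\log_2n$ auxiliary integer variables.} The upper bound concerns inequalities in the original variables. It holds for all rational polyhedra, with no bounds on the variables. Adding more variables by a fixed rational linear system does not improve the order of growth.

For comparison, consider pure integer sets of encoding length $\sigma$ in their original formulation. Their split rank was recently shown to be $O(\sigma^9)$ by Bhardwaj and Narayanan~\cite{BN1}, and it can be $\Omega(\sigma)$ already for $n=3$ (Conforti et al.~\cite{CDDFG}).

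Section~\ref{prelim} contains the definitions and the results we need from the geometry of numbers. Section~\ref{mainsec} states the main result and outlines its proof. The lower bound on the number of variables is proved in Section~\ref{fewsec}. Sections~\ref{redsec}, \ref{rotsec} and~\ref{flatsec} prove the upper bound on the number of rounds, and Section~\ref{lowsec} proves the corresponding lower bound.

\section{Preliminaries}\label{prelim}
Logarithms are in base 2. We consider a rational polyhedron $P\subseteq\R^n\times\R^p$ with integer variables $x$ and continuous variables $s$, and we write $P_I=\conv(P\cap(\Z^n\times\R^p))$.

\subsection{Split Rank}
Let $Q$ be a convex set in a space with some coordinates declared integer. Let $\pi$ be a linear function of these coordinates with integer coefficients, and let $\pi_0\in\Z$. A linear inequality valid for both $Q\cap\{\pi\le\pi_0\}$ and $Q\cap\{\pi\ge\pi_0+1\}$ is a \emph{split inequality} for $Q$.

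\begin{definition}[Split rank]
Set $Q^0=Q$, and let $Q^{k+1}$ consist of the points of $Q^k$ that satisfy all split inequalities for $Q^k$. The split rank of an inequality with respect to $Q$ is the least $k$ for which it holds on $Q^k$. It is infinite if there is no such $k$.
\end{definition}

Substitution in the definition gives the following standard fact.

\begin{observation}[Pulling back]\label{pull}
Suppose an affine map sends $Q$ into $\tilde Q$, and each integer coordinate of the image is an affine function, with integer coefficients, of the integer coordinates of the argument. Then split inequalities for $\tilde Q$ pull back to split inequalities for $Q$, and the map sends $Q^k$ into $\tilde Q^k$ for all $k$.
\end{observation}

\subsection{Extensions}
\begin{definition}[Extension]
An extension of $X\subseteq\Z^n$ with $r$ auxiliary integer variables is a convex set $E\subseteq\R^n\times\R^r\times\R^{r'}$ such that for every $x\in X$ there is $w\in\Z^r\times\R^{r'}$ with $(x,w)\in E$. The number $r'$ is arbitrary. The reformulation of $P$ is
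\[P_E=\{(x,s,w)\mid (x,s)\in P,\ (x,w)\in E\},\]
where $x$ and the first $r$ coordinates of $w$ are integer.
\end{definition}

Let $\proj$ denote the projection onto $(x,s)$. If $E$ is an extension of $\Z^n$, then $P_I\subseteq\proj (P_E)^k$ for all $k$. Our upper bound uses the extension $E_\ell$ of $\Z^n$ given by
\begin{equation}\label{digits}
x_i=2^\ell y_i+\sum_{j=0}^{\ell-1}2^jb_{ij},\qquad 0\le b_{ij}\le1\qquad(i=1,\dots,n).
\end{equation}
It has the $n(\ell+1)$ auxiliary integer variables $y$ and $b$.

\subsection{Covering Radii}\label{covsec}
For a rational subspace $W\subseteq\R^n$ and a convex set $C\subseteq W$, the \emph{covering radius} is
\[\mu_W(C)=\inf\{t>0\mid tC+(\Z^n\cap W)=W\}.\]
It is invariant under translations of $C$. If $C$ is compact and $t\ge\mu_W(C)$, then every translate of $tC$ or $-tC$ in $W$ contains an integer point. For rational subspaces $W\subseteq W'$ and convex $C\subseteq W'$, reducing a point first modulo $W$ and then inside $W$ gives
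\begin{equation}\label{subadd}
\mu_{W'}(C)\le\mu_{W'}(C+W)+\mu_W(C\cap W).
\end{equation}

Let $C$ be a convex body in $W$. Following Kannan and Lov\'asz~\cite{KL}, let $\mu^{KL}_W(C)$ be the maximum of
$(\det\Pi(\Z^n\cap W)/\vol\Pi(C))^{1/j}$, where $\Pi$ ranges over the orthogonal projections of $W$ along proper rational subspaces and $j$ is the rank of $\Pi$.

\begin{theorem}[Reis and Rothvoss~\cite{RR}]\label{RRthm}
There is $\omega=O(\log^3(2n))$ such that $\mu^{KL}_W(C)\le\mu_W(C)\le\omega\,\mu_W^{KL}(C)$ for all such $W$ and $C$.
\end{theorem}

Besides the theorems of John and Minkowski, we use the following classical results in dimension $d$.
\begin{enumerate}
\item (Rogers and Shephard~\cite{RS}) A convex body satisfies $\vol(C-C)\le4^d\vol(C)$. Together with Theorem~\ref{RRthm} this gives
\begin{equation}\label{diffbody}
\mu_W(C)\le4\omega\,\mu_W(C-C).
\end{equation}
\item (Bourgain and Milman~\cite{BoM}) A symmetric convex body and its polar satisfy $\vol(C)\vol(C^\circ)\ge(c_0/d)^d$, where $c_0>0$ is absolute.
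\item (Banaszczyk~\cite{Ban}) If the support function of a centered ellipsoid is at least $T$ at every nonzero vector of the dual lattice, then the covering radius of the ellipsoid is at most $d/(2T)$.
\item (Lov\'asz~\cite{Lov}; see~\cite{BCCZ}) A nonempty open convex set without integer points lies in a set that has no interior integer point and is the sum of a polytope and a rational subspace.
\end{enumerate}

\section{Main Result}\label{mainsec}
\begin{theorem}\label{main}
Let $n\ge1$.
\begin{enumerate}[(i)]
\item Let $E$ be an extension of $\Z^n$ with $r<\log((n+1)!)-n$ auxiliary integer variables. Then there is a set (\ref{corner}) with $p\le n+1$ and linear relaxation $P$ such that some facet-defining inequality of $P_I$ has infinite split rank with respect to $P_E$.
\item There is an absolute constant $C_0$ with the following property. Let $\ell$ be the least integer with $2^\ell\ge C_0\,n\log^9(2n)$. For every rational polyhedron $P\subseteq\R^n\times\R^p$ described by a system of encoding length $\sigma$,
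\[\proj(P_{E_\ell})^k=P_I\quad\text{for some}\quad k=O(n^3\log(2n)+n^2\log\sigma).\]
\item Let $n\ge2$, and let $E$ be an extension of $\Z^n$ that is a rational polyhedron. There is a constant $c_E$ such that for every $k\ge1$, some rational polytope $P\subseteq\R^n\times\R$ of encoding length at most $c_E4^k$ satisfies $\proj(P_E)^k\ne P_I$.
\end{enumerate}
\end{theorem}

The bound in (i) is at least $n\log n-3n$, and the extension in (ii) has $n\log n+O(n\log\log(4n))$ auxiliary variables. Part (ii) is a statement about the projection. We do not claim that $(P_{E_\ell})^k$ is the mixed integer hull of $P_{E_\ell}$.

The proof has the following steps.
\begin{enumerate}
\item \emph{Few auxiliary variables (Section~\ref{fewsec}).} An extension divides $\Z^n$ into at most $2^{n+r}$ parity classes. If there are fewer than $(n+1)!$ classes, we show that one of them contains the vertices of a simplex with no integer point in its relative interior. This simplex behaves like the exceptional triangle.
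\item \emph{Reduction to a concave function (Section~\ref{redsec}).} We fix $b$ in (\ref{digits}). The violation $z$ of a valid inequality is then bounded by a concave function $h(y)$ that is nonpositive on the fine lattice $2^{-\ell}\Z^n$. It remains to derive $z\le0$ by splits on $y$.
\item \emph{Rotating one inequality (Section~\ref{rotsec}).} Given an inequality $z\le a\cdot y$ and a sufficiently large family of inequalities $z\le1+g\cdot y$, we move $a$ into a prescribed subspace. The number of cuts is doubly logarithmic in the size of $a$.
\item \emph{A chain of flats (Section~\ref{flatsec}).} We construct a decreasing chain of affine subspaces that starts at $\R^n$ and ends where $z\le0$ is easy to prove. Each rotation extends the validity of $z\le0$ from one subspace of the chain to the previous one.
\item \emph{Many rounds are needed (Section~\ref{lowsec}).} We use a steep inequality whose normal is badly approximated by short integer vectors.
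\end{enumerate}

\section{Extensions with Few Integer Variables}\label{fewsec}
Theorem~\ref{main}(i) follows from a statement about bounded variables.

\begin{proposition}\label{few}
Let $E$ be an extension of $\{0,\dots,u\}^n$ with $r$ auxiliary integer variables, where
\begin{equation}\label{fewcond}
2^{n+r}\sum_{d=0}^n\binom nd\frac{u^d}{(d+1)!}<(u+1)^n.
\end{equation}
Then there are affinely independent $x^0,\dots,x^d\in\{0,\dots,u\}^n$, with centroid $f$, such that for
\[P=\Big\{(x,s)\in\R^n\times\R^{d+1}_+\Bigm| x=f+\sum_{i=0}^d(x^i-f)s_i\Big\}\]
the inequality $\sum_is_i\ge1$ defines a facet of $P_I$ and has infinite split rank with respect to $P_E$. The rank remains infinite if $\sum_i s_i\le1$ is added to $P$, which forces $x\in[0,u]^n$.
\end{proposition}

\subsection{Hollow Simplices}
All simplices in this section have integer vertices. A simplex is \emph{hollow} if its relative interior contains no integer point; in particular, a point is not hollow. The normalized volume $\Vol(S)$ of a $d$-simplex is $d!$ times its volume relative to the integer lattice in its affine hull. A point has normalized volume 1. For $d\ge1$, $\Vol(S)$ is the product of the normalized volume of any facet and the lattice distance of the opposite vertex from that facet.

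\begin{lemma}[Volume]\label{vollem}
If no face of a $d$-simplex $S$, including $S$, is hollow, then $\Vol(S)\ge(d+1)!$.
\end{lemma}
\begin{pf}
Let $d\ge1$ and take an integer point in the relative interior of $S$. One of its barycentric coordinates lies in $(0,\frac1{d+1}]$. The point has lattice distance at least 1 from the facet where this coordinate vanishes. The opposite vertex therefore has lattice distance at least $d+1$. Apply induction to the facet.
\end{pf}

\begin{lemma}[Counting]\label{countlem}
Let $A\subseteq\{0,\dots,u\}^n$ and $a_0,\dots,a_n>0$. If every $d$-simplex with vertices in $A$ has normalized volume at least $a_d$, for $0\le d\le n$, then
$|A|\le\sum_{d=0}^n\binom nd u^d/a_d$.
\end{lemma}
\begin{pf}
We use induction on $n$, the case $n=0$ being immediate. Let $t_1<\dots<t_m$ be the values of $x_n$ on $A$, and let $A_i=A\cap\{x_n=t_i\}$. By induction, $|A_m|\le\sum_d\binom{n-1}du^d/a_d$.

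Let $i<m$ and $g_i=t_{i+1}-t_i$. Take a $d$-simplex $S$ with vertices in $A_i$, and add any point of $A_{i+1}$ to form a $(d+1)$-simplex. The integral function $x_n-t_i$ vanishes on $S$ and equals $g_i$ at the new vertex. The lattice distance of this vertex from $S$ is thus at most $g_i$, and $\Vol(S)\ge a_{d+1}/g_i$. By induction,
$|A_i|\le g_i\sum_d\binom{n-1}du^d/a_{d+1}$.
Add these bounds, and use $\sum_ig_i\le u$ and Pascal's rule.
\end{pf}

\subsection{Proof of Proposition~\ref{few} and Theorem~\ref{main}(i)}
The use of parity classes to count integer variables follows Lubin et al.~\cite{LVZ}. The claim below adapts the argument of Cook et al.~\cite{CKS}.\medskip

\begin{pf}[Proof of Proposition~\ref{few}]
For each $x\in\{0,\dots,u\}^n$ choose $w(x)\in\Z^r\times\R^{r'}$ with $(x,w(x))\in E$. Classify $x$ by the parities of the $n+r$ integer coordinates of $(x,w(x))$. By (\ref{fewcond}) and Lemmas~\ref{vollem} and~\ref{countlem}, some class contains the vertices $x^0,\dots,x^d$ of a hollow simplex $S$.

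A point of $P$ with $\sum_is_i<1$ has $x$ in the relative interior of $S$, so $\sum_is_i\ge1$ is valid for $P_I$. It is tight at the $d+1$ affinely independent points $(x^i,e^i)$, where $e^i$ is the unit vector for $s_i$. As $\dim P_I=d+1$, it defines a facet.

The points $v^i=(x^i,e^i,w(x^i))$ are mixed integer points of $P_E$, so they lie in every closure and satisfy every split disjunction. Let $\bar v$ be their centroid, and let $o$ be obtained from $\bar v$ by setting $s=0$. Since $E$ is convex, $o\in P_E$. Put $v(\tau)=\bar v+\tau(o-\bar v)$. This point agrees with $\bar v$ in all coordinates declared integer, and it has $\sum_is_i=1-\tau$.

\noindent Claim: If $v(\tau)\in(P_E)^k$, then $v(\tau/(d+2))\in(P_E)^{k+1}$. Fix a split $(\pi,\pi_0)$. If $\bar v$ satisfies the disjunction, then so does $v(\tau/(d+2))$, which lies in $(P_E)^k$. Suppose instead that $\pi_0<\pi(\bar v)<\pi_0+1$. The integers $\pi(v^i)$ have the same parity and are not all equal. Hence one of them, say $\pi(v^0)$, is at most $\pi_0-1$ or at least $\pi_0+2$. The midpoint $v'$ of $v^0$ and $v(\tau)$ then satisfies the disjunction. The claim follows from
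\[v\Big(\frac{\tau}{d+2}\Big)=\frac{2v'+v^1+\dots+v^d}{d+2}.\]

Thus $v((d+2)^{-k})\in(P_E)^k$ for all $k$, and the rank is infinite. All points used satisfy $\sum_is_i\le1$.
\end{pf}

If $2^{n+r}<(n+1)!$, then (\ref{fewcond}) holds for large $u$. This proves Theorem~\ref{main}(i).

The sum in (\ref{fewcond}) is at most $\sum_d(nu)^d/(d!)^2\le e^{2\sqrt{nu}}$. For $u\le n$, condition (\ref{fewcond}) therefore holds whenever $r\le n\log(u+1)-4n$. In this range, no extension that guarantees finite split rank saves $5n$ variables over binary expansion.

\section{Reduction to a Concave Function}\label{redsec}
As in~\cite{BCM}, we replace the continuous variables by a single variable $z$ that measures the violation of the goal inequality. Throughout this section $q=2^\ell$.

\begin{definition}[Derivation]
Let $h:\R^n\to\R$ be concave. A majorant of $h$ is an affine function $g\ge h$. A derivation of length $N$ from $h$ starts with finitely many inequalities $z\le g(y)$, where each $g$ is a majorant. It then adds $N$ inequalities, each a split inequality for the system obtained so far, with $y$ integer and $z$ continuous. It derives every inequality implied by the final system.
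\end{definition}

\begin{lemma}[Residue classes]\label{residue}
Let $z(x,s)$ be affine, let $h_0:\R^n\to\R$ be concave, and suppose $z(x,s)\le h_0(x)$ on $P$. Suppose that for each $\rho\in\{0,\dots,q-1\}^n$ the inequality $z\le0$ has a derivation of length at most $N$ from $y\mapsto h_0(qy+\rho)$. Then $z(x,s)\le0$ has split rank at most $N+n\ell$ with respect to $P_{E_\ell}$, and it follows from a sequence of at most $q^n(N+1)$ split inequalities.
\end{lemma}
\begin{pf}
Let $M$ bound the absolute values of the entries of the gradients of all majorants used. Fix $\rho$, with binary digits $\bar b$, and a majorant $g$ used for $\rho$. On $P_{E_\ell}$ we have
\[z(x,s)\le g\big((x-\rho)/q\big)\le g(y)+M\|b-\bar b\|_1 .\]
The function $\|b-\bar b\|_1$ is affine on the unit cube. Apply Observation~\ref{pull} to the map that sends $(x,s,y,b)$ to $(y,\,z(x,s)-M\|b-\bar b\|_1)$. It shows that $N$ split inequalities give $z(x,s)\le M\|b-\bar b\|_1$.

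Number the digits $1,\dots,n\ell$. Suppose we have $z(x,s)\le M\sum_{i\le t}|b_i-\bar b_i|$ for all $\bar b$. The disjunction $(b_t\le0)\vee(b_t\ge1)$ gives the same inequalities with $t-1$ in place of $t$. After $n\ell$ rounds and $q^n-1$ cuts we reach $t=0$.
\end{pf}

\begin{example}
For the exceptional triangle, take $z=1-\sum_is_i$, with rays from $f$ to the three vertices, and
$h_0(x)=\min\{x_1/f_1,\ x_2/f_2,\ (2-x_1-x_2)/(2-f_1-f_2)\}$.
On each class modulo 2, one of $x_1$, $x_2$, $x_1+x_2$ is even. This function is at most 0 or at least 2, and $h_0\le0$ in both cases. So $N=1$, and the split rank with respect to $P_{E_1}$ is at most 3.
\end{example}

The next result is proved in Sections~\ref{rotsec} and~\ref{flatsec}.

\begin{proposition}\label{core}
Let $q\ge C_0\,n\log^9(2n)$. Let $h:\R^n\to\R$ be concave and bounded above, with $h\le0$ on $q^{-1}\Z^n$. Then $z\le0$ has a derivation from $h$. If $h$ is the minimum of finitely many affine functions whose coefficients are rationals of encoding length at most $\varphi$, where $\varphi\ge2$, then there is a derivation of length $O(n^3\log(2n)+n^2\log\varphi)$.
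\end{proposition}

\begin{pf}[Proof of Theorem~\ref{main}(ii)]
Assume $P\ne\emptyset$. If $P_I\ne\emptyset$, then $P_I$ has the same recession cone as $P$ and is described by inequalities of encoding length polynomial in $\sigma$ (see~\cite[Chapter~4]{CCZ}). Let $z(x,s)\le0$ be one of them. If $P_I=\emptyset$, let $z(x,s)=1$. In both cases $z\le H_0$ on $P$ for a positive integer $H_0$ of polynomial encoding length.

The set of $(x,z)$ such that $z\le z(x,s)$ for some $(x,s)\in P$ is a polyhedron. It is described by inequalities $z\le g_i(x)$ and $g'_j(x)\ge0$, each of polynomial encoding length, where the $g'_j$ have integer coefficients. Let
\[h_0=\min\Big\{H_0,\ \min_ig_i,\ \min_jH_0(1+g'_j)\Big\}.\]
Then $z(x,s)\le h_0(x)$ on $P$. Let $x\in\Z^n$. Either $g'_j(x)\le-1$ for some $j$, or $\min_ig_i(x)$ is the value of $z$ at a mixed integer point of $P$. In both cases $h_0(x)\le0$. Proposition~\ref{core} thus applies to each $h_0(qy+\rho)$, with $\log\varphi=O(\log\sigma)$. Lemma~\ref{residue} completes the proof.
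\end{pf}

The same argument has two further consequences. First, for fixed $n$, each inequality in the above description of $P_I$ follows from $O(\log\sigma)$ individual split cuts for $P_{E_\ell}$. Here we count cuts and do not bound their coefficients. For pure integer sets in the original formulation, proofs of polynomial total size in fixed dimension are given in~\cite{BN2}. Second, finiteness does not require polyhedral data. If $P=\{(x,s)\mid s\ge F(x)\}$ for a convex $F:\R^n\to\R$ that is bounded below, then $s\ge\inf_{\Z^n}F$ has finite split rank with respect to $P_{E_\ell}$.

\section{Rotating One Inequality}\label{rotsec}
This section is devoted to the following result.

\begin{proposition}[Rotation]\label{rot}
Let $W\subseteq W'$ be rational subspaces of $\R^n$, with $d=\dim W'\ge1$. Let $G\subseteq W'$ be compact and convex, with $G+W=-G+W$ and $\mu_{W'}(G)\le\frac1{64}$. Let $a\in W'$ and $A\ge4$ satisfy $a-G\subseteq A(G-G)$. Starting from $z\le a\cdot y$ and finitely many of the inequalities
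\begin{equation}\label{family}
z\le1+g\cdot y\qquad(g\in G),
\end{equation}
a sequence of $O(d\log(2d)+d\log\log A)$ split inequalities gives $z\le\beta\cdot y$ for some $\beta\in G\cap W$.
\end{proposition}

\subsection{Standardization}
Let $\Gamma=\Z^n\cap W'$. The set $G$ is full-dimensional in $W'$, because its covering radius is finite. By John's theorem, there are $g^0$ and a centered ellipsoid $B$ with $g^0+2B\subseteq G\subseteq g^0+2dB$. Choose $g^1\in G$ with $g^0+g^1\in W$, and let $\bar g=(g^0+g^1)/2\in G\cap W$. Then $\bar g+B\subseteq G$. Replacing $z$, $a$, $G$ by $z-\bar g\cdot y$, $a-\bar g$, $G-\bar g$, we may assume that
\[B\subseteq G,\qquad G-G\subseteq4dB.\]
Let $|\cdot|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product on $W'$ with unit ball $B$. In this section, determinants, orthogonality and the dual lattice $\Gamma^*\subseteq W'$ refer to this inner product.

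We have $|a|\le4dA$ and $\mu_{W'}(B)\le d/16$. For $0\ne v\in\Gamma^*$, the hyperplane $\langle v,\cdot\rangle=\frac12$ is at distance at least $1/(2|v|)$ from $\Gamma$, so $|v|\ge8/d$. By Minkowski's theorem,
\begin{equation}\label{detlow}
\text{every sublattice of $\Gamma^*$ of rank $j$ has determinant at least $d^{-2j}$.}
\end{equation}

\subsection{The Sequence of Disjunctions}
As in the sequences of~\cite{DL}, we keep only the most recent cut. Every cut has the following form.

\begin{lemma}[One cut]\label{onecut}
Suppose $z\le\beta\cdot y$ has been obtained. Let $\beta'=\beta-\lambda\pi$, where $\pi\in\Gamma$ and $\lambda\ge0$. If $\beta'-\pi\in G$, then $z\le\beta'\cdot y$ is a split inequality.
\end{lemma}
\begin{pf}
If $\pi\cdot y\le0$, then $z\le\beta\cdot y\le\beta'\cdot y$. If $\pi\cdot y\ge1$, then (\ref{family}) gives $z\le1+(\beta'-\pi)\cdot y\le\beta'\cdot y$.
\end{pf}

\begin{splitproof}\label{seq}
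We maintain $t>0$ and an inequality $z\le\beta\cdot y$. At the start of each iteration,
\begin{equation}\label{inv}
\beta\in ta+\tfrac14G.
\end{equation}
\begin{enumerate}
\item \textbf{Initialization step}: Set $t=1$, $\beta=a$ and $N=\lceil\log(32dA)\rceil$.
\item \textbf{Inductive step}: Repeat the following while $t>2^{-N}$.
\begin{enumerate}
\item \textbf{Long step} (optional): Take $0<t'\le t$ and $\pi\in\Gamma$ with $|t'a-\pi|\le t'/(8t)$. Replace $\beta$ by $\beta-(t/t'-1)\pi$, and $t$ by $t'$.
\item \textbf{Halving step}: Take $\pi\in\Gamma$ with $\beta/2-\pi\in\frac1{64}G$. Replace $\beta$ by $\beta-\pi$, and $t$ by $t/2$.
\end{enumerate}
\item \textbf{Termination step}: Take $p^0,\dots,p^d\in\Gamma\cap\frac18G$ and $\lambda_0,\dots,\lambda_d\ge0$ with $\sum_i\lambda_i=4$ and $\beta+\sum_i\lambda_ip^i\in W$. Add the vectors $\lambda_ip^i$ to $\beta$ one at a time.
\end{enumerate}
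\end{splitproof}

\begin{lemma}[Validity]\label{valid}
The halving and termination steps can always be carried out. Every change of $\beta$ gives a split inequality, (\ref{inv}) is maintained, and the final $\beta$ lies in $G\cap W$.
\end{lemma}
\begin{pf}
We use repeatedly that $G$ is convex and contains $B$. Write $\beta=ta+g$ with $g\in\frac14G$. In a long step let $\kappa=t/t'$, and let $\beta'$ be the new vector. Then
\[\beta'-\pi=g+\kappa(t'a-\pi)\in\tfrac38G,\qquad
\beta'-t'a=g+(\kappa-1)(t'a-\pi)\in\tfrac38G .\]
So Lemma~\ref{onecut} applies, and $\beta\in ta+\frac38G$ at the start of every halving step.

The vector $\pi$ of a halving step exists because $\mu_{W'}(G)\le\frac1{64}$. Lemma~\ref{onecut} applies because $\beta-2\pi\in\frac1{32}G$. Moreover $\beta-\pi\in\frac t2a+(\frac3{16}+\frac1{64})G$, which restores (\ref{inv}).

At termination $t|a|\le\frac18$, so $\beta\in\frac38G$. Let $F$ be a linear function on $W'$ that vanishes on $W$ and has $\max_GF=1$. Since $G+W$ is symmetric, $\min_GF=-1$. Take $g\in G$ with $F(g)=1$. The set $\frac7{64}g+\frac1{64}G\subseteq\frac18G$ contains a point of $\Gamma$, and $F\ge\frac3{32}$ at that point. By separation,
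\[\conv(\Gamma\cap\tfrac18G)+W\supseteq\tfrac3{32}G+W\ni-\beta/4 .\]
Carath\'eodory's theorem now gives the $p^i$ and $\lambda_i$. Every intermediate vector $\beta'$ lies in $\frac78G$, so $\beta'+p^i\in G$. Lemma~\ref{onecut} applies with $\pi=-p^i$.
\end{pf}

\subsection{Counting the Steps}
Halving steps alone need $N$ iterations. We reduce this number by showing that long steps exist at most scales. For $i\in\Z$ and an integer $k\ge1$, call $i$ \emph{$k$-good} if there are $0<\tau\le2^{-k}$ and $\pi\in\Gamma$ with
\[|\tau2^{-i}a-\pi|\le\tau/8 .\]
The next proof minimizes a normalized determinant over sublattices, as in the canonical filtration of a lattice (see Grayson~\cite{Gr}). Transference is also used to select splits in~\cite{BN1}.

\begin{lemma}[Long steps]\label{good}
For each $k\ge1$, at most $3d\,(k+\log(24d^3))$ integers are not $k$-good.
\end{lemma}
\begin{pf}
Let $T=24d\,2^k$. For $t>0$ define a Euclidean norm on $W'$ by $|v|_t^2=|v|^2+\langle16ta,v\rangle^2$. Let $U$ be a subspace spanned by vectors of $\Gamma^*$, and let $a_U$ be the orthogonal projection of $a$ onto $U$. In the norm $|\cdot|_t$, the determinant of $\Gamma^*\cap U$ is
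\[{\det}_t(U)=\det(\Gamma^*\cap U)\sqrt{1+|16ta_U|^2}.\]
Let $\Psi(t)=\min_UT^{-\dim U}\det_t(U)$, where $U=\{0\}$ contributes 1. The minimum exists because only finitely many sublattices have determinant below a given bound. The function $\Psi$ is nondecreasing, and $(d^2T)^{-d}\le\Psi\le1$ by (\ref{detlow}).

Let $t=2^{-i}$ and let $U$ be a minimizer. If $|16ta_U|>1$, then $\Psi(t/2)\le\sqrt{5/8}\,\Psi(t)$. This can happen for at most $3d\log(d^2T)$ integers $i$. It remains to prove the following.

\noindent Claim: If $|16ta_U|\le1$, then $i$ is $k$-good. Let $v\in\Gamma^*\setminus U$. The determinant $\det_t(U+\R v)$ is at most $\det_t(U)$ times the $|\cdot|_t$-distance from $v$ to $U$. By the choice of $U$, this distance is at least $T$. In particular, the orthogonal projection $v'$ of $v$ onto $U^\perp$ has $|v'|_t\ge T$. These projections are the nonzero vectors of the lattice dual to $\Gamma\cap U^\perp$.

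Put $a'=a-a_U$. On $U^\perp$, the norm $|\cdot|_t$ is the support function of the ellipsoid
\[\{w+16\theta ta'\mid w\in U^\perp,\ \theta\in\R,\ |w|^2+\theta^2\le1\}.\]
By Banaszczyk's theorem, its covering radius is at most $\delta=d/(2T)$. Approximating $32\delta ta'$, we find $\pi\in\Gamma\cap U^\perp$ with $\pi=\tau ta'+w$, $|w|\le\delta$ and $16\delta\le\tau\le48\delta=2^{-k}$. (If $U^\perp=\{0\}$, take $\pi=w=0$.) Hence
$|\tau ta-\pi|\le\delta+\tau t|a_U|\le\tau/16+\tau/16$.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{rot}]
Say that level $i$ is reached when $t\le2^{-i}$. Suppose level $i$ is reached and some $i'\le i$ is $k$-good, with parameters $\tau$ and $\pi$. Let $t'=\tau2^{-i'}$. Either $t\le t'$ already, or $(t',\pi)$ defines a long step, because $\tau\le t'/t$. So one iteration suffices to reach level $i'+k$. Level $i+1$ can always be reached in one iteration.

Starting at level 0, move at each iteration from level $i$ to the largest level $i^+\le N$ guaranteed by these two rules. Consider an iteration with $i^+<N$ and $2^j\le i^+-i<2^{j+1}$. None of the $2^j$ integers $i'\in(i-2^j,i]$ is $(3\cdot2^j)$-good, since $i'+3\cdot2^j>i^+$. For fixed $j$, these intervals are disjoint for different iterations. By Lemma~\ref{good}, the number of such iterations is at most
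$9d+3d\,2^{-j}\log(24d^3)$.

Summing over $0\le j\le\log N$ and adding the last iteration gives $O(d\log N+d\log(2d))$ iterations. Each uses at most two cuts, and termination uses $d+1$. The result follows from Lemma~\ref{valid} and the value of $N$.
\end{pf}

\section{A Chain of Flats}\label{flatsec}
We now prove Proposition~\ref{core}. Fix $h$ and $q$ as in its statement, and put
\[L=\{y\in\R^n\mid h(y)>0\},\qquad \epsilon=1/1000 .\]
A \emph{flat} is the affine hull of a nonempty set of integer points. For a flat $V$, let $V^\perp$ be the rational subspace of all $w$ such that $w\cdot y$ is constant on $V$. The descent through flats follows the pattern of Lenstra's algorithm~\cite{Len}. Since $L$ avoids the fine lattice $q^{-1}\Z^n$, only one flat has to be examined at each stage.

We use two forms of the separation theorem for finite concave functions. A majorant on an affine subspace extends to a majorant on $\R^n$. If a concave function lies below a finite convex function, then some affine function lies between them.

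\subsection{Thin Directions}
\begin{lemma}[Thin directions]\label{thin}
Let $V$ be a flat that meets $L$, and let $W=V^\perp$. There is a rational subspace $W'\supsetneq W$ such that
\[D=\{w\in W'\mid w\cdot(y-y')\le1\ \text{ for all }y,y'\in L\cap V\}\]
satisfies $\mu_{W'}(D)\le C_1\omega^2(\dim W'-\dim W)/q$, where $C_1$ is an absolute constant.
\end{lemma}
\begin{pf}
The flat $V$ is not a point, since $L\cap\Z^n=\emptyset$. After an integral translation and a unimodular transformation, $V$ is a coordinate subspace. As $D+W=D$, we may work inside $V$. The set $q(L\cap V)$ is relatively open and contains no integer point. Enlarge it by Lov\'asz's theorem, and project along the resulting rational subspace. It then suffices to prove the following.

\noindent Claim: Let $M\subseteq\R^m$, $1\le m\le n$, be a convex body with no interior integer point, and let $C=(M-M)^\circ$. Then $\mu_U(C\cap U)\le C_1\omega^2\dim U$ for some rational subspace $U\ne\{0\}$.

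For rational $U$ put $\nu(U)=\vol(C\cap U)/\det(\Z^m\cap U)$, with $\nu(\{0\})=1$. The covering radius of $M$ is at least 1. By Theorem~\ref{RRthm}, the orthogonal projection $\Pi$ onto some rational $U$ of dimension $k\ge1$ satisfies
$\vol\Pi(M)\le\omega^k\det\Pi(\Z^m)=\omega^k/\det(\Z^m\cap U)$.
The polar of $\Pi(M-M)$ in $U$ is $C\cap U$. The inequalities of Rogers--Shephard and Bourgain--Milman therefore give
\begin{equation}\label{dense}
\nu(U)\ge(\gamma k)^{-k},\qquad\text{where }k=\dim U\text{ and }\gamma=4\omega/c_0 .
\end{equation}
Choose $U\ne\{0\}$ of least dimension satisfying (\ref{dense}). Let $U'\subsetneq U$ be rational of dimension $k-j$, and let $\Pi'$ be the orthogonal projection of $U$ along $U'$. Since $C$ is symmetric, its largest section parallel to $U'$ is the central one. Hence $\vol(C\cap U)\le\vol(C\cap U')\vol\Pi'(C\cap U)$, and
\[\frac{\vol\Pi'(C\cap U)}{\det\Pi'(\Z^m\cap U)}\ge\frac{\nu(U)}{\nu(U')}
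\ge(\gamma k)^{-j}\Big(\frac{k-j}k\Big)^{k-j}\ge(e\gamma k)^{-j},\]
with $0^0=1$. Theorem~\ref{RRthm} now gives $\mu_U(C\cap U)\le e\gamma\omega k$.
\end{pf}

\subsection{A Large Family of Majorants}\label{slopesec}
Suppose that we have flats $\R^n=V_0\supset V_1\supset\dots\supset V_{j-1}$, all meeting $L$. Set $W_0=\{0\}$. For $1\le i\le j$, let $W_i$ and $D_i$ be the subspace and the set that Lemma~\ref{thin} provides for $V_{i-1}$. Suppose also that $V_i^\perp=W_i$ for $i<j$. We abbreviate
\[V=V_{j-1},\qquad W=W_{j-1},\qquad W'=W_j .\]
Choose $c\in V$ such that $H=h(c)>0$ and $h\le2H$ on $V$. Define
\begin{equation}\label{Gdef}
G=\{g\in\tfrac14D_j\mid h(y)\le4H(1+g\cdot(y-c))\text{ for all }y\in\R^n\}.
\end{equation}
This set is closed and convex. It is bounded because $h$ is finite.

\begin{lemma}[Majorants]\label{slopes}
If $C_0$ is large enough, then $G+W=\frac14D_j$, $\mu_W(G\cap W)\le\epsilon$ and $\mu_{W'}(G)\le\epsilon$. In particular, $G+W$ is symmetric.
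\end{lemma}
\begin{pf}
We first record a consequence of concavity. Let $F$ be concave on a linear space, with $F(0)\ge H$ and $F\le\kappa H$, and suppose $F(v)\le0$ whenever $w\cdot v\le-1$. Then
\begin{equation}\label{conc}
F(v)\le(\kappa+1)H+Hw\cdot v .
\end{equation}
This is clear when $w\cdot v\ge-1$. If $w\cdot v=-t<-1$, then $F(v/t)\le0$ implies $F(v)\le-(t-1)F(0)$, and (\ref{conc}) follows.

Since $L\cap V_{i-1}$ is relatively open and contains $c$, we also have
\begin{equation}\label{strict}
|w\cdot(y-c)|<1\qquad\text{for }w\in D_i,\ y\in L\cap V_{i-1},\ i\le j .
\end{equation}

\noindent Claim 1: $G+W=\frac14D_j$. Let $w\in D_j$. By (\ref{strict}), we can apply (\ref{conc}) with $\kappa=2$ to $F(v)=h(c+v)$ on $V-c$. Thus $h(y)\le3H+Hw\cdot(y-c)$ on $V$. Extending this majorant to $\R^n$ changes its gradient by an element of $W$. So $w/4\in G+W$. The reverse inclusion holds because $D_j+W=D_j$.

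Let $\Delta_0=(G\cap W)-(G\cap W)$.

\noindent Claim 2: $(\Delta_0\cap W_i)+W_{i-1}\supseteq\frac14D_i$ for $1\le i<j$. Let $\hat h(v)=\sup_{y\in V}h(y+v)$. This function is finite and concave, it is constant on $V-c$, and $H\le\hat h(0)\le2H$. The function $F(v)=\hat h(v)+\hat h(-v)$ is even and concave, so $F\le F(0)\le4H$.

Let $w\in D_i\subseteq W$, and let $v\in V_{i-1}-c$ satisfy $|w\cdot v|\ge1$. For $y\in V$ we have $w\cdot(y\pm v-c)=\pm w\cdot v$. Thus $\hat h(\pm v)\le0$ by (\ref{strict}). Apply (\ref{conc}) with $\kappa=4$ on $V_{i-1}-c$, and extend the majorant. We obtain $w'\in Hw+W_{i-1}$ such that
\[\hat h(v)\le5H+w'\cdot v-\hat h(-v)\qquad\text{for all }v\in\R^n .\]
The right-hand side is convex, so some affine function $\alpha+m\cdot v$ lies between the two sides. This means that, for all $v$,
\[\hat h(v)\le\alpha+m\cdot v\qquad\text{and}\qquad\hat h(v)\le5H-\alpha+(m-w')\cdot v .\]
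Setting $v=0$ shows that both constant terms are at least $H$, and hence at most $4H$. Both gradients lie in $W$, since $\hat h$ is constant on $V-c$. As $h(y)\le\hat h(y-c)$, the vectors $m/(4H)$ and $(m-w')/(4H)$ belong to $G\cap W$. Their difference lies in $w/4+W_{i-1}\subseteq W_i$, which proves the claim.

By Claim 2 and (\ref{subadd}), $\mu_W(\Delta_0)\le4\sum_{i<j}\mu_{W_i}(D_i)$. Now use (\ref{diffbody}), Claim 1 and (\ref{subadd}). Both $\mu_W(G\cap W)$ and $\mu_{W'}(G)$ are at most
\[16\omega\sum_{i\le j}\mu_{W_i}(D_i)\le16C_1\omega^3n/q .\]
Since $\omega^3=O(\log^9(2n))$, this is at most $\epsilon$ for a suitable absolute constant $C_0$.
\end{pf}

\subsection{The Next Flat}
We keep the notation of Section~\ref{slopesec}. Let $\Gamma=\Z^n\cap W'$, and let $\|\cdot\|$ be the norm on $W'$ with unit ball $G-G$. By Lemma~\ref{slopes}, every point of $W'$ is within distance $\epsilon$ of $\Gamma$. Let $F$ be a linear function on $W'$, with dual norm $\|F\|_*$. Rounding a maximizer of $F$ over the ball of radius $3\epsilon$ gives
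\begin{equation}\label{round}
p\in\Gamma\quad\text{with}\quad\|p\|\le4\epsilon\quad\text{and}\quad F(p)\ge2\epsilon\|F\|_* .
\end{equation}
In particular, the integer vectors of norm at most $4\epsilon$ span $W'$. By the same argument, those that lie in $W$ span $W$.

We distinguish two cases. In \emph{Case 1}, some $p\in\Gamma$ with $\|p\|\le6\epsilon$ satisfies $\dist(p\cdot c,\Z)\ge24\epsilon$. In \emph{Case 2}, there is no such $p$.

\begin{lemma}[Case 1]\label{far}
In Case 1, an inequality $z\le4H\beta\cdot(y-c)$ with $\beta\in G\cap W$ has a derivation of length 1.
\end{lemma}
\begin{pf}
Write $p=6\epsilon(g^0-g^1)$ with $g^0,g^1\in G$. Let $\theta$ be the fractional part of $p\cdot c$, and let $\pi(y)=p\cdot y-\lfloor p\cdot c\rfloor$. With $g=\theta g^0+(1-\theta)g^1\in G$, we have the identities
\begin{align*}
1-\frac{\theta(1-\theta)}{6\epsilon}+g\cdot(y-c)
&=1+g^0\cdot(y-c)-\frac{1-\theta}{6\epsilon}\,\pi(y)\\
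&=1+g^1\cdot(y-c)+\frac{\theta}{6\epsilon}\,(\pi(y)-1).
\end{align*}
The left-hand side thus bounds $z/(4H)$ on both sides of the disjunction $(\pi(y)\le0)\vee(\pi(y)\ge1)$. Since $\theta(1-\theta)\ge12\epsilon$, we obtain the split inequality $z\le4H(-1+g\cdot(y-c))$. Choose $g'\in G$ with $g+g'\in W$, and average this inequality with $z\le4H(1+g'\cdot(y-c))$.
\end{pf}

\begin{lemma}[Case 2]\label{near}
In Case 2, there are a flat $V'\subseteq V$ with $(V')^\perp=W'$ and an integer point $y^0\in V'$ such that
\begin{equation}\label{recenter}
h(y)\le52H\big(1+g\cdot(y-y^0)\big)\qquad\text{for all }g\in\tfrac1{13}G,\ y\in\R^n .
\end{equation}
Moreover, $|p\cdot(y^0-c)|<1$ for all $p\in\Gamma$ with $\|p\|\le4\epsilon$.
\end{lemma}
\begin{pf}
Write $\mathbf e(t)$ for the point of the complex unit circle at $t$ full turns. For $w\in W'$ let
\[\Phi(w)=\sum_{p\in\Gamma}\max\{0,\,2\epsilon-\|w-p\|\}\;\mathbf e(p\cdot c).\]
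This function is continuous, and $\Phi(w+p)=\mathbf e(p\cdot c)\Phi(w)$ for $p\in\Gamma$. At least one term of the sum is nonzero. Two vectors with nonzero terms are at distance less than $4\epsilon$, so their phases differ by less than $24\epsilon<\frac14$ of a turn. Hence $\Phi$ has no zero.

Since $W'$ is simply connected, $\Phi=|\Phi|\,\mathbf e(\vartheta)$ for a continuous real function $\vartheta$. For $p\in\Gamma$, the difference $\vartheta(w+p)-\vartheta(w)$ is continuous in $w$ and congruent to $p\cdot c$ modulo 1. It is therefore a constant $\chi(p)$. The map $\chi$ is additive, and we extend it linearly to $W'$.

Let $p\in\Gamma$ with $\|p\|\le4\epsilon$. For $w$ on the segment from 0 to $p$, only vectors of norm less than $6\epsilon$ contribute to $\Phi(w)$. The phase of $\Phi(w)$ thus stays within $24\epsilon$ of 0 on this segment, and $|\chi(p)|\le48\epsilon<1$. By (\ref{round}), $\|\chi\|_*\le24$. If in addition $p\in W$, then $p\cdot c\in\Z$, and so $\chi(p)=0$. Hence $\chi$ vanishes on $W$.

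Define $V'=\{y\mid w\cdot y=w\cdot c-\chi(w)\text{ for all }w\in W'\}$. Then $V'\subseteq V$. The right-hand sides are integral on $\Gamma$, and a basis of $\Gamma$ extends to a basis of $\Z^n$. So $V'$ is a flat. Let $y^0$ be one of its integer points. For $g\in G$, choose $g'\in G$ with $g+g'\in W$. Then
$|g\cdot(y^0-c)|=|\chi(g)|=\frac12|\chi(g-g')|\le12$.
Now (\ref{recenter}) follows from (\ref{Gdef}).
\end{pf}

\subsection{Proof of Proposition~\ref{core}}
\begin{pf}
Start with $V_0=\R^n$, and suppose $V_{j-1}$ has been constructed. Stop if it misses $L$ or if Case 1 holds. Otherwise let $V_j$ be the flat $V'$ of Lemma~\ref{near}. The dimension decreases, so there are at most $n$ such steps.

\noindent Claim 1: For every flat $V$ of the chain we can derive an inequality $z\le\alpha(y)$, where $\alpha$ is affine, vanishes on $V$, and has the gradient of some majorant of $h$.

If the last flat misses $L$, extend the majorant 0 from this flat to $\R^n$. If Case 1 holds there, use Lemma~\ref{far}. Now let $V'\subset V$ be consecutive flats, and assume the claim for $V'$. The inequality for $V'$ reads $z\le52H\,a\cdot(y-y^0)$ with $a\in W'$. We have $\mu_{W'}(\frac1{13}G)\le13\epsilon\le\frac1{64}$. By (\ref{recenter}), Proposition~\ref{rot} applies to $\frac1{13}G$ in the variables $y-y^0$ and $z/(52H)$, with some finite $A$. It gives $z\le4H\beta\cdot(y-y^0)$ with $\beta\in G\cap W$. This proves the claim for $V$.

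For $V=\R^n$ the claim is $z\le0$. It remains to bound the length when $h$ is the minimum of rational affine functions. In this case we always take $c$ to be a maximizer of $h$ on $V$ of least encoding length.

\noindent Claim 2: In each use of Proposition~\ref{rot} we can take $\log\log A=O(n\log(2n)+\log\varphi)$.

The gradient of a majorant is a convex combination of the gradients of the pieces of $h$, so its entries are at most $2^\varphi$ in absolute value. Hence the vectors in $G-G$ and in $13a-G$ have entries at most $\Lambda=2^\varphi/H$ in absolute value. By (\ref{round}), $W'$ has a basis $p^1,\dots,p^d$ of integer vectors in $4\epsilon(G-G)$. By Cramer's rule, every vector in $13a-G$ has coordinates at most $d!\,\Lambda^d$ in absolute value in this basis. We may therefore take $A=4d\cdot d!\,\Lambda^d$.

Suppose $V$ is described by integer equations whose coefficients have encoding length at most $\psi\ge\varphi$. The pair $(c,H)$ solves a linear program in $n+1$ variables, so its encoding length is $(2n)^{O(1)}\psi$. The same bound holds for $\log\Lambda$. The next flat is described by $p^i\cdot y=p^i\cdot y^0$ for $i=1,\dots,d$, and $|p^i\cdot y^0|\le|p^i\cdot c|+1$ by Lemma~\ref{near}. These equations also have coefficients of encoding length $(2n)^{O(1)}\psi$. By induction, $\log\Lambda\le(2n)^{O(n)}\varphi$ along the whole chain, which proves the claim.

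Each of the at most $n$ rotations thus uses $O(n^2\log(2n)+n\log\varphi)$ cuts.
\end{pf}

\section{A Lower Bound on the Number of Rounds}\label{lowsec}
In this section $\|\cdot\|$ is the maximum norm. We first construct an example with two integer variables, and then embed it in a given extension.

\begin{proposition}\label{slow}
For all integers $\lambda,k\ge1$ there is a rational polytope $K\subseteq\R^2\times\R$ of encoding length $O(4^k\log(2\lambda))$ with the following properties. Every $(y,z)\in K$ with $y\in\lambda^{-1}\Z^2$ has $z\le0$. The closure $K^k$, with $y$ integer and $z$ continuous, contains a point with $z>0$.
\end{proposition}
\begin{pf}
Let $\delta_k=1/(40\lambda)$, and let $\delta_i=\delta_{i+1}^4$ for $0\le i<k$. Put $m=1/\delta_0$, $\theta=\lfloor\sqrt2\,m\rfloor/m$ and $\xi(y)=y_2-\theta y_1$. Define
\[K=\{(y,z)\mid \|y\|\le2m,\ \ -2\lambda m\le z\le1-\lambda\|y\|,\ \ z\le m\,\xi(y)\}.\]
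The encoding length and the first property are immediate. Let $y^i=(0,\delta_i)$, $H_0=1-\lambda\delta_0$ and $H_{i+1}=H_i-18\lambda\delta_{i+1}$. Then $H_k\ge1-37\lambda\delta_k>0$. We show by induction that $(y^i,H_i)\in K^i$. This holds for $i=0$. Assume it for some $i<k$.

The integer points $v=(m,\theta m)$, $-v$ and $v'=(0,2m)$, taken at height $z=-2\lambda m$, lie in every closure. Let $\|y\|\le2$ and $\xi(y)\ge\delta_i$. Then
$y=(1-\alpha-\alpha')y^i\pm\alpha v+\alpha'v'$, where
\[\alpha=\frac{|y_1|}m,\qquad0\le\alpha'=\frac{\xi(y)-(1-\alpha)\delta_i}{2m-\delta_i}\le\frac{3\|y\|}{2m}.\]
By convexity, $K^i$ contains a point over $y$ of height at least $H_i-6\lambda\|y\|$.

Write $\delta=\delta_{i+1}$ and fix a split $(\pi,\pi_0)$.

\noindent Claim: $y^{i+1}$ is a convex combination of points $y$ that satisfy the disjunction, $\|y\|\le2$ and $\xi(y)\ge\delta^4$, such that the weighted average of $\|y\|$ is at most $3\delta$.

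We may assume $\pi_0<\pi_2\delta<\pi_0+1$. By symmetry we may assume $\pi_2\ge1$, so that $\pi_0\ge0$. There are three cases.
\begin{enumerate}
\item $\pi_0\ge1$. Use $(0,\pi_0/\pi_2)$ and $(0,(\pi_0+1)/\pi_2)$. Their second coordinates lie in $[\delta/2,2\delta]$.
\item $\pi_0=0$ and $\|\pi\|\ge3/\delta$. Use $y^{i+1}\pm e^j/\|\pi\|$, where $|\pi_j|=\|\pi\|$. Both points have $\xi\ge\delta/2$ and norm at most $2\delta$.
\item $\pi_0=0$ and $\|\pi\|<3/\delta$. Since $|\pi_1^2-2\pi_2^2|\ge1$ and $|\theta-\sqrt2|\le\delta^4$,
\[|\pi_1+\theta\pi_2|\ge\frac1{(1+\sqrt2)\|\pi\|}-\delta^4\|\pi\|\ge\frac1{3\|\pi\|}.\]
The point $y'=\delta^4(-\pi_2,\pi_1)/(\pi_1+\theta\pi_2)$ therefore has $\pi\cdot y'=0$, $\xi(y')=\delta^4$ and $\|y'\|\le27\delta^2\le\delta$. Let $t=\pi_2\delta\in[\delta,1)$, and define $y''$ by $y^{i+1}=(1-t)y'+ty''$. Then $\pi\cdot y''=1$, $\xi(y'')\ge\delta$ and $t\|y''\|\le2\delta$. Use $y'$ and $y''$.
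\end{enumerate}

By the claim, the convex hull of the two sides of the disjunction in $K^i$ contains a point over $y^{i+1}$ of height at least $H_{i+1}$. It also contains $(y^{i+1},-2\lambda m)$, and hence $(y^{i+1},H_{i+1})$. As the split was arbitrary, the induction is complete.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{main}(iii)]
The polyhedron $E$ projects onto $\R^n$, and so does its recession cone. Choose $n$ integer vectors in this cone with linearly independent $x$-parts, and let $g$ be their sum. Let $\Theta$ be the linear map from $\R^n$ to their span that inverts the projection. Choose an integer $\lambda\ge1$ such that $\lambda\Theta$ is integral, and a mixed integer point $v^0\in E$. These choices depend only on $E$.

Take $K$ and $m$ from Proposition~\ref{slow} and its proof. For an integer $t$ bounded by a constant multiple of $m$, the map
\[T(y)=v^0+tg+\lambda\Theta(y_1,y_2,0,\dots,0)\]
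sends $\{y\mid\|y\|\le2m\}$ into $E$. Its $x$-part is $x(y)=x^0+\lambda(y_1,y_2,0,\dots,0)$ with $x^0\in\Z^n$. The polytope $P=\{(x(y),z)\mid(y,z)\in K\}$ has encoding length at most $c_E4^k$. The inequality $z\le0$ is valid for $P_I$, because $x(y)$ is integral only when $y\in\lambda^{-1}\Z^2$. By Observation~\ref{pull}, the map $(y,z)\mapsto(T(y),z)$ sends $K^k$ into $(P_E)^k$. So $(P_E)^k$ contains a point with $z>0$.
\end{pf}

\end{document}
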